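\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\allowdisplaybreaks

\title{History-Free Second-Order Bounds for\\ Prediction with Expert Advice\\ in a Changing Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

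\begin{document}
\maketitle
\tableofcontents

\section{Introduction}
In prediction with expert advice, a learner divides its weight over $K$ experts in each of $T$ rounds and tries to lose little more than the best of them \cite{CBL}. On the hardest data its excess loss, the regret, grows like $\sqrt T$. Much data is easier. If one expert pulls clearly ahead and stays there, for instance, the regret ought to stop growing. The Squint algorithm \cite{Squint} was designed to profit from easy data, and its bound has a variance in place of $T$.

In a changing environment one wants small regret on every interval of rounds. Neuteboom \cite{Neu} pointed out that the overhead of the usual meta algorithms swamps Squint's variance. His algorithm Squint-CE removes this overhead and has a variance bound on every interval. The wish behind such a bound is that a learner who enters an easy stretch of data should do about as well as if it had been restarted there. However, the variance in the bound is computed from the learner's own weights, and these depend on what happened before the interval. The bound says that the regret is small if the learner settles down. It does not say that easy data make the learner settle down.

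We study how far the wish can be granted. We first show that Squint-CE does not grant it, and that in its literal form no algorithm does: the bound of a restarted Squint cannot be matched on every interval, even up to a small power of $T$. Our main result is that a closely related bound can be attained. We define the \emph{contested variance} $W_I$ of an interval $I$. It adds up the squared disagreement among those experts that have not been significantly beaten since $I$ began, so it depends only on the losses inside $I$. We construct one algorithm whose regret on every interval of every loss sequence is at most of order
\[\sqrt{W_I\ln(KT)}+\ln(KT).\]
The same algorithm keeps the second-order quantile bound of Squint-CE. The significance level in the definition of $W_I$ is optimal up to a constant factor, already for two experts.

Chapter \ref{sec:2} gives the setting. Chapter \ref{sec:3} discusses earlier work on changing environments, proves the negative results and defines $W_I$. In Chapter \ref{sec:4} we turn Squint's potential into a test of forecasts. Chapter \ref{sec:5} uses this tool to build the algorithm and prove its bound, and Chapter \ref{sec:6} concludes.

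\section{Prediction with Expert Advice}\label{sec:2}
We follow the notation of \cite{Squint,Neu}.

\subsection{Setting}
There are $K\ge2$ experts and a known number $T\ge2$ of rounds. In round $t$ the learner chooses a probability vector $\bw_t$ on the experts and then sees the losses $\bl_t\in[0,1]^K$. Its instantaneous regret compared to expert $k$ is $r_t^k:=\bw_t^\top\bl_t-l_t^k$. For an interval of rounds $I$ we put
\[R_I^k:=\sum_{t\in I}r_t^k,\qquad V_I^k:=\sum_{t\in I}(r_t^k)^2,\]
\[D_I^{jk}:=\sum_{t\in I}(l_t^j-l_t^k),\qquad Q_I^{jk}:=\sum_{t\in I}(l_t^j-l_t^k)^2 .\]
We call $D_I^{jk}$ the lead of $k$ over $j$. Given a prior $\pi$ on the experts and a set $\cK$ with $\pi(\cK)>0$, the averages of $R_I^k$ and $V_I^k$ under $\pi(\cdot|\cK)$ are denoted by $R_I^\cK$ and $V_I^\cK$. We write $\be_k$ for the $k$'th unit vector and
\[\Lambda:=\ln(KT),\qquad A^\cK:=\ln T-\ln\pi(\cK).\]
The notation $f\preccurlyeq g$ means that $f\le cg$ for an absolute constant $c$.

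\subsection{Squint and Easy Data}
With the grid of learning rates used in \cite{Neu}, Squint plays
\begin{equation}\label{eq:squint}
w_{t+1}^k\propto\pi(k)\sum_\eta\eta\, e^{\eta R_{[1,t]}^k-\eta^2V_{[1,t]}^k},\qquad \eta\in\{2^{-i}:1\le i\le\lceil\log_2\sqrt T\rceil\}.
\end{equation}
On $[1,T]$ it satisfies $R^\cK\preccurlyeq\sqrt{V^\cK A}+A$ with $A=1+\ln\ln(2T)-\ln\pi(\cK)$. Bounds of this form give fast rates when the conditional distribution of every single round has a gap or satisfies a Bernstein condition \cite{GSE,KGE}.

Other results measure easiness directly on the loss sequence. One can replace $T$ by the sum of the squared ranges of the loss vectors \cite{CMS}. FlipFlop stays within a constant factor of the regret of Follow the Leader \cite{FlipFlop}. If one expert leads all others by $\Delta t$ at all times $t\ge n_0$, then Hedge with a decreasing learning rate has regret of order $\sqrt{n_0\ln K}+\ln(K/\Delta)/\Delta$ \cite[Theorem 2]{MG}. These results all concern a learner who starts together with the easy data.

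\section{Changing Environment}\label{sec:3}
We now let the easy data begin at an unknown time, after an arbitrary past.

\subsection{Known Bounds}
Daniely et al.\ \cite{DGS} and Jun et al.\ \cite{Jun} run a black-box algorithm on each geometric covering interval $[a2^n,(a+1)2^n-1]$, where $a\ge1$ and $n\ge0$, and combine the black boxes with a meta algorithm. The overhead of the latter method, CBCE, is of order $\sqrt{|I|\ln T}$. Squint-CE \cite[Theorem 2]{Neu} uses the same intervals and attains
\begin{equation}\label{eq:known}
R_I^\cK\preccurlyeq\sqrt{V_I^\cK A^\cK}+A^\cK
\end{equation}
up to a factor $\ln(2|I|)$ in $A^\cK$. That factor can be removed by the standard device of one sleeping expert for each starting round, as in \cite{LS}, so we regard (\ref{eq:known}) as known.

Warmuth and Koolen \cite{WK} asked for a counterpart of FlipFlop in a changing environment, with segments that are independent and identically distributed. Answers for stochastic segments were given in \cite{SNL,LS}. We are interested in segments that are easy as individual sequences.

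\subsection{Applying Squint-CE to Easy Data}
On such segments Squint-CE can be as slow as in the worst case. The cause is similar to the defect of the doubling trick found in \cite{MG}.

\begin{proposition}\label{prop:ce}
Let $K=2$ and $T=3n-1$, where $n\ge2$ is a power of $2$. There is a loss sequence on which one expert leads by at least $t/5$ after every round $t$, while Squint-CE has regret at least $\sqrt T/6$. The same holds for CBCE with any black box.
\end{proposition}
\begin{proof}[\textbf{Proof}]
No covering interval contains both $2n-1$ and $2n$. In Squint-CE all black boxes that start in round $2n$ or later are charged the same loss before round $2n$, and this loss cancels from the weights. In CBCE they are charged nothing. Hence the weights in the last $n$ rounds do not depend on the earlier losses.

Draw the last $n$ loss vectors uniformly from $\{(0,1),(1,0)\}$. The expected regret compared to the better expert on these rounds is half the mean absolute value of a sum of $n$ random signs. This is at least $\sqrt{n/12}\ge\sqrt T/6$. Fix an outcome and an expert $k$ with at least this regret. In the first $2n-1$ rounds give loss $0$ to $k$ and loss $1$ to the other expert. These rounds add non-negative regret, and afterwards the lead stays at least $n-1\ge T/5$.
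\end{proof}

The difficulty goes beyond the covering intervals, because the bound (\ref{eq:known}) itself permits such behaviour. Let $l_t^2-l_t^1$ repeat the pattern $(1,1,-1)$, and let the weight on expert $2$ repeat the pattern $(\frac14+T^{-1/2},0,\frac14)$. On every interval we have $R_I^2\le2$, $R_I^1\le1+\sqrt{|I|}$ and $V_I^1\ge\frac18\lfloor|I|/3\rfloor$. So (\ref{eq:known}) holds, and yet the regret on this periodic sequence is of order $\sqrt T$.

\subsection{Restarted Squint Cannot Be Matched}
An obvious repair would be to replace $V_I^k$ by the variance of a copy of Squint that is started at the beginning of $I$. This quantity depends only on the losses in $I$. The next theorem rules the repair out.

\begin{theorem}\label{thm:lower}
Let $K=2$, and let $h\ge700$ and $d\ge1$ be integers with $20dh^2<\ln T$. Take any learner whose regret on $[1,T]$ never exceeds $T^{3/4}$. Then there are losses in $\{(0,1),(1,0)\}$ and an interval $I$ of length $n=4^dh^2$ such that:
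\begin{enumerate}
\item expert $2$ wins the first $h^2$ rounds of $I$, and for $h^2\le t\le n$ its lead on the first $t$ rounds of $I$ is at least $h\sqrt t/4$;
\item Squint, started at the beginning of $I$ with uniform $\pi$ and any horizon of at least $n$, has variance at most $(9/4)^dh^2$ on $I$ compared to expert $2$;
\item the learner has $R_I^2\ge2^dh^2-1$.
\end{enumerate}
\end{theorem}

Take $h=700$ and $d$ as large as allowed. The learner's regret then exceeds the bound of the restarted Squint by a factor $(4/3)^{d-o(d)}=T^{\Omega(1)}$. A restarted Follow the Leader has regret at most $1$ on $I$, so the guarantee of FlipFlop does not extend to all intervals either. Chen et al.\ \cite{CLW} proved an impossibility result on intervals for a different second-order quantity. Like them, we hide a short favourable block in a long sequence with a small drift.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
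First consider one block of $n$ rounds, numbered from $1$. Put $\xi_t=l_t^1-l_t^2\in\{-1,1\}$ and $D_t=\xi_1+\dots+\xi_t$. Let $\omega_t$ be the weight of the restarted Squint on expert $1$. Its regret and variance compared to expert $2$ are $R_t=\sum_{i\le t}\omega_i\xi_i$ and $V_t=\sum_{i\le t}\omega_i^2$. Compared to expert $1$ they are $R_t-D_t$ and $\sum_{i\le t}(1-\omega_i)^2$.

\emph{Squint's weight.} As long as $D$ has not been negative, (\ref{eq:squint}) and induction give $\omega_i\le\frac12$ and
\[\frac{\omega_{t+1}}{1-\omega_{t+1}}\le\frac{\sum_\eta\eta e^{\eta R_t-\eta^2V_t}e^{-\eta D_t}}{\sum_\eta\eta e^{\eta R_t-\eta^2V_t}}.\]
Suppose that $R_t\ge-S$ and $V_t\le S^2$, where $2\le S\le\sqrt n$. The right side is a weighted mean of a non-increasing function of $\eta$. Replacing $(R_t,V_t)$ by $(-S,S^2)$ multiplies the weights by another non-increasing function of $\eta$, which can only raise the mean. After this replacement the numerator is at most $2\int_0^\infty e^{-\eta D_t}d\eta=2/D_t$. The denominator is at least $e^{-2}/(2S)$, since the grid meets $[\frac1{2S},\frac1S]$. Therefore
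\begin{equation}\label{eq:omega}
\omega_{t+1}\le30S/D_t .
\end{equation}

\emph{A likely event under a drift.} Let $t_i=4^ih^2$ and $S_i=(3/2)^ih\le\sqrt n$ for $0\le i\le d$. Under the distribution $\tilde P$ the $\xi_t$ are independent, equal to $1$ for $t\le t_0$, and have mean $2^{-i}$ for $t_i<t\le t_{i+1}$. Call time $t_i$ good if property 1 holds up to $t_i$ and
\[D_{t_i}\ge2^ih^2,\qquad R_{t_i}\ge-S_i,\qquad V_{t_i}\le S_i^2 .\]
Time $t_0$ is good. Suppose that $t_i$ is good. Run until $t_{i+1}$, but stop as soon as $D_t<2^{i-1}h^2$, $R_t<-S_{i+1}$ or $V_t>S_{i+1}^2$. By (\ref{eq:omega}), all weights up to and including the stopping round are at most $90S_i/(2^ih^2)$. Thus $V$ grows by at most $24300S_i^2/h^2\le S_i^2/16$, and the third cause of stopping never occurs.

The stopped process $R$ has non-negative drift. By Kolmogorov's maximal inequality it falls more than $S_i/2$ below $R_{t_i}$ with probability at most $\frac14$. By the same inequality, the centred increments of $D$ reach a sum of $2^{i-1}h^2$ in absolute value with probability at most $12/h^2\le\frac14$. Outside these two events we do not stop. Then $D_t\ge2^{i-1}h^2\ge h\sqrt t/4$ throughout, and $D_{t_{i+1}}\ge(1+3-\frac12)2^ih^2$. So $t_{i+1}$ is good with conditional probability at least $\frac12$.

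Let $E$ be the set of blocks that have properties 1 and 2 and $D_n\ge2^dh^2$. We have shown that $\tilde P(E)\ge2^{-d}$. The density of $\tilde P$ with respect to the uniform distribution $P_0$ has second moment $\prod_t(1+(\E_{\tilde P}\xi_t)^2)\le e^{h^2+3dh^2}$. By the Cauchy-Schwarz inequality, $P_0(E)\ge4^{-d}e^{-4dh^2}$.

\emph{The whole sequence.} Now let all $T$ variables $\xi_t$ be independent with mean $-1/(2n)$, and cut out $\lfloor T/n\rfloor\ge T/(2n)$ disjoint blocks. Since $(1-\frac1{2n})^n\ge\frac12$, each block lies in $E$ with probability at least $P_0(E)/2$. Write $q_t$ for the learner's weight on expert $2$. Its regret compared to expert $2$ on a block is $D_n-\sum_tq_t\xi_t$. If the theorem were false, we would have $\sum_tq_t>1$ on every block that lies in $E$. This would give
\[\E R_{[1,T]}^1=\frac1{2n}\,\E\sum_{t=1}^Tq_t\ge\frac{T\,P_0(E)}{8n^2}\ge Te^{-5dh^2}>T^{3/4},\]
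which contradicts the assumption on the learner.
\end{proof}

\subsection{Contested Variance}
The proof shows that a restarted Squint commits to leads which chance alone produces somewhere in $T$ rounds. A learner who must serve all starting points needs stronger evidence. We therefore discard an expert only while it trails by $\theta$ standard deviations, much as in empirical Bernstein racing \cite{MSA}.

\begin{definition}\label{def:W}
Fix a margin $\theta\ge1$ and a round $s$. Put $W_\emptyset:=0$. For $t=s,s+1,\dots$ and $H=[s,t-1]$, define the set of contenders and the contested variance by
\begin{align*}
\cC_{s,t}&:=\Big\{j:\ D_H^{jk}\le\theta\sqrt{Q_H^{jk}+W_H+\theta^2}\ \text{ for all }k\Big\},\\
W_{[s,t]}&:=W_H+\max_{j,k\in\cC_{s,t}}(l_t^j-l_t^k)^2 .
\end{align*}
\end{definition}

The best expert on $H$ is always a contender, and a discarded expert may return. The quantity $W_I$ involves neither the learner nor any round outside $I$. It is at most the sum of the squared ranges of the losses on $I$, and hence at most $|I|$. A round adds nothing when there is only one contender, and little when the contenders nearly agree.

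\section{Squint as a Test of Forecasts}\label{sec:4}
Our analysis has to split the regret into drift and noise, although the losses are not random. Defensive forecasting, due to Vovk et al.\ \cite{VTS}, makes this possible. Noarov and Roth \cite{NR} recently combined it with second-order bounds on intervals for the purpose of boosting. This chapter proves the version we need.

\subsection{Reduction to a Forecasting Task}
A \emph{forecast} is a pair $z=(\bmu,M)$, where $\bmu\in[0,1]^K$ and $M$ is a symmetric matrix with entries in $[0,1]$ such that $M-\bmu\bmu^\top$ is positive semidefinite. The forecasts form a compact convex set $\cZ$, which contains $(\bl,\bl\bl^\top)$ for every $\bl\in[0,1]^K$. For a polynomial $f(\bl)=a+\bb^\top\bl+\bl^\top C\bl$ we define
\[\E_zf:=a+\bb^\top\bmu+\operatorname{tr}(CM).\]
We write $\E_t$ for $\E_{z_t}$, where $z_t=(\bmu_t,M_t)$ is the forecast of round $t$. Inside $\E_t$, a quantity of round $t$ is read as a polynomial in $\bl_t$.

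\begin{definition}
A test specifies in each round $t$, on the basis of the past, a polynomial $f_t(z,\cdot)$ of degree at most $2$. Its coefficients must be continuous in $z\in\cZ$, and $f_t(z,\bl)\ge-\frac12$ must hold on $[0,1]^K$. The capital of the test starts at $1$, and in round $t$ it is multiplied by $(1+f_t(z_t,\bl_t))\exp(-\E_tf_t(z_t,\cdot))$.
\end{definition}

\begin{lemma}\label{lem:defensive}
For any finite family of tests with positive weights, $z_t$ can be chosen so that the weighted sum of the capitals does not increase in round $t$, whatever $\bl_t$ is.
\end{lemma}
\begin{proof}[\textbf{Proof}]
Let $\phi_i$ be the current weighted capitals and $f_i$ the current polynomials. Put
\[G(z,z'):=\sum_i\phi_i\big(1+\E_{z'}f_i(z,\cdot)\big)e^{-\E_zf_i(z,\cdot)}.\]
This function is affine in $z'$, and its gradient $F(z)$ in $z'$ is continuous. By Brouwer's theorem, some $z_t$ equals the projection of $z_t+F(z_t)$ onto $\cZ$. For this point $\langle F(z_t),z'-z_t\rangle\le0$ for all $z'\in\cZ$. Since $(1+x)e^{-x}\le1$, we obtain $G(z_t,z')\le G(z_t,z_t)\le\sum_i\phi_i$. Now take $z'=(\bl_t,\bl_t\bl_t^\top)$.
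\end{proof}

\subsection{Bounding the Noise}
Let $\Gamma:=\{2^{-i}:1\le i\le\lceil\log_2T\rceil\}$.

\begin{lemma}\label{lem:noise}
Let $a\ge\ln2$, and for $t\in I$ let $x_t$ be linear in $\bl_t$ with values in $[-1,1]$.
\begin{enumerate}
\item If for each $\eta\in\Gamma$ the test $\eta x_t$, run on $I$, ends with capital at most $e^a$, then $\sum_{t\in I}(x_t-\E_tx_t)\le3\sqrt{a\sum_{t\in I}x_t^2}+4a$.
\item If the test $-\frac12x_t^2$, run on $I$, ends with capital at most $e^a$, then $\sum_{t\in I}\E_tx_t^2\le2\sum_{t\in I}x_t^2+2a$.
\end{enumerate}
\end{lemma}
\begin{proof}[\textbf{Proof}]
As in the analysis of Squint, we use $\ln(1+f)\ge f-f^2$ for $f\ge-\frac12$ \cite[Lemma 1]{CMS}. It gives $\sum_t(f_t-\E_tf_t)\le a+\sum_tf_t^2$ for each test. The second claim follows because $x_t^4\le x_t^2$.

For the first claim put $S=\sum_tx_t^2\le T$. The left side is at most $\eta S+a/\eta$ for every $\eta\in\Gamma$. If $S\le4a$, take $\eta=\frac12$. Otherwise $1/T\le\sqrt{a/S}<\frac12$, and we take $\eta\in\Gamma$ between $\frac12\sqrt{a/S}$ and $\sqrt{a/S}$.
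\end{proof}

\section{History-Free Squint in a Changing Environment}\label{sec:5}
We call our algorithm Squint-HF, for history-free. Algorithm \ref{alg:HF} lists its steps, and Section \ref{subsec:construction} defines them.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $\pi$ be any prior and define $W_I$ with any margin $\theta\ge c_0\sqrt{\ln(KT)}$. Then for every loss sequence, every interval $I\subseteq[1,T]$ and every set $\cK$ with $\pi(\cK)>0$, Squint-HF satisfies
\[R_I^\cK\preccurlyeq\sqrt{\min\{V_I^\cK,W_I\}\,A^\cK}+A^\cK,\qquad A^\cK=\ln T-\ln\pi(\cK).\]
\end{theorem}

The bound with $V_I^\cK$ is (\ref{eq:known}), so no logarithmic factor is given up. The bound with $W_I$ is new. On both sequences of Section 3.2 it gives regret of order $\ln T$ in place of $\sqrt T$.

\begin{algorithm}[!ht]
\caption{Squint-HF}\label{alg:HF}
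\begin{algorithmic}
\State \textbf{Input:} the horizon $T$ and a prior $\pi$ on the experts.
\For{$t=1$ \textbf{to} $T$}
\State Open account $t$ with balance $Y_{t,t}=1/T$
\State Compute the eligible sets $\cE_{1,t},\dots,\cE_{t,t}$ from Definition \ref{def:eligible}
\State Choose $z_t$ by Lemma \ref{lem:defensive}, applied to the tests (T1)--(T4)
\State Solve (\ref{eq:program}) for $z=z_t$ and play $\bw_t=\bu_{t,t}$
\State Observe $\bl_t$, update the balances by (\ref{eq:balance}) and update the capitals
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Construction}\label{subsec:construction}
Every round $s$ opens an \emph{account}. The weight vector is built in a chain, in which each account adjusts the distribution handed to it by the previous one. For a given interval $I$ the chain then splits in two. The accounts opened during $I$ cover their own noise out of balances that never become negative. The older accounts may only use experts that have not been clearly beaten since $I$ began, so their noise is controlled by $W_I$. The main difficulty is that this restriction also bars experts who are needed for other intervals. We will show that the learner has always gained enough on a barred expert to pay for barring it.

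Departing from a default at almost no cost is an idea from \cite{EKMW,KP,SNL}, and our accounts are bettors in the sense of \cite{OP}. Adding up the bets of several such learners appears in \cite{Cut}. The nested restrictions and the joint optimization below are the new ingredients.

\subsubsection{The Chain}
In round $t$, account $s\le t$ has a balance $Y_{s,t}>0$ and a set $\cE_{s,t}$ of eligible experts. These sets are defined below from the past, and they satisfy
\[\cE_{1,t}\subseteq\dots\subseteq\cE_{t,t}=\{1,\dots,K\}.\]
Let $\cE_t^*$ be the smallest non-empty one, and let $\bu_{0,t}$ be uniform on $\cE_t^*$. Within a round we often drop the index $t$. For a forecast $z=(\bmu,M)$ and $\bb\in\mathbb R^K$ define
\[\psi(\bb):=4\,\bb^\top M\bb+\frac{\|\bb\|_2^2}T+16K\operatorname{dist}(\bb,\mathbb B)^2,\qquad\mathbb B:=\{\bb:\|\bb\|_1\le\tfrac1{16}\},\]
where the distance is Euclidean. This function is strictly convex and continuously differentiable. Its first term charges for variance and its last term keeps bets small. The chain $\bu_1,\dots,\bu_t$ minimizes
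\begin{equation}\label{eq:program}
\bmu^\top\bu_t+\sum_{s=1}^tY_s\,\psi\Big(\frac{\bu_s-\bu_{s-1}}{Y_s}\Big)
\end{equation}
over probability vectors $\bu_s$ supported on $\cE_{s,t}\cup\cE_t^*$. The minimizer is unique. Since the feasible set is compact and does not depend on $z$, the minimizer is continuous in $z$. The learner plays $\bw_t=\bu_{t,t}$. We write
\[\bb_s:=\frac{\bu_s-\bu_{s-1}}{Y_s},\qquad\bp_s:=\nabla\psi(\bb_s),\qquad m_s:=\bp_s^\top\bb_s .\]
Each account receives the fee $Y_sm_s$ and pays for the noise of its own step:
\begin{equation}\label{eq:balance}
Y_{s,t+1}:=Y_{s,t}(1+y_{s,t}),\qquad y_{s,t}:=m_{s,t}-\bb_{s,t}^\top(\bl_t-\bmu_t).
\end{equation}

\subsubsection{Eligible Experts}
The \emph{nominal regret} is the forecast regret plus all fees:
\[\tilde r_t^k:=\bmu_t^\top\bw_t-\mu_t^k+\sum_{s=1}^tY_{s,t}m_{s,t},\qquad\tilde R_H^k:=\sum_{t\in H}\tilde r_t^k .\]
The regret of link $s$ of the chain is $x_{s,t}^k:=(\bu_{s,t}-\be_k)^\top\bl_t$. For an interval $H$ that starts in round $\sigma$, we measure the noise of the links older than $H$ by
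\[X_H^k:=\max_{0\le s<\sigma}\Big(\sum_{t\in H}(x_{s,t}^k)^2\Big)^{1/2}.\]

\begin{definition}\label{def:eligible}
Let $\lambda:=7\sqrt\Lambda$. Expert $k$ is defeated on $H$ if $\tilde R_H^k\le-\lambda(X_H^k+2)$. The set $\cE_{s,t}$ consists of the experts that are not defeated on any interval $[\sigma,t-1]$ with $s\le\sigma\le t-1$. We write $\chi_{s,t}^k$ for the indicator of $k\in\cE_{s,t}$.
\end{definition}

These sets are nested as required. Note that
\begin{equation}\label{eq:support}
\text{if }\cE_{s,t}\neq\emptyset,\text{ then }\bu_{0,t},\dots,\bu_{s,t}\text{ are all supported on }\cE_{s,t}.
\end{equation}

\subsubsection{The Tests}
For all $s\le T$, all $\eta\in\Gamma$ and all experts $j,k$ we use the following tests. Each of them is zero before round $s$.
\begin{center}
\begin{tabular}{lll}
&polynomial in round $t\ge s$&weight\\[2pt]
(T1)&$\eta r_t^k$ \ and \ $\eta x_{s-1,t}^k$&$(\pi(k)+1/K)/T^2$ each\\[2pt]
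(T2)&$-\frac12\chi_{s,t}^k(r_t^k)^2$ \ and \ $-\frac12\chi_{s,t}^k(x_{0,t}^k)^2$&$(\pi(k)+1/K)/T^2$ each\\[2pt]
(T3)&$\eta(l_t^j-l_t^k)$&$1/(KT)^2$\\[2pt]
(T4)&$2y_{s,t}^2-y_{s,t}$&$1/T$
\end{tabular}
\end{center}
For each $z$, these polynomials are formed with the chain that solves (\ref{eq:program}) for that $z$. They are continuous in $z$ and at least $-\frac12$. The weights add up to at most $8$, so by Lemma \ref{lem:defensive} the weighted sum of the capitals never exceeds $8$.

\subsection{Analysis of One Round}
Let $\psi^*$ be the convex conjugate of $\psi$ and put $\kappa_s:=\psi^*(\bp_s)=m_s-\psi(\bb_s)$.

\begin{lemma}\label{lem:round}
In every round $t$ and for all $s\le t$:
\begin{enumerate}
\item $0\le2\psi(\bb_s)\le m_s\le\frac14$, \ $0\le\kappa_s\le m_s$ \ and \ $\|\bb_s\|_1\le\frac14$;
\item $\bmu^\top\bw+\sum_iY_im_i\le\bmu^\top\bu_0$, and hence $\E_tr_t^k\le\tilde r_t^k\le1$ for all $k$;
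\item for all $k\in\cE_{s,t}$ and $0<\eta\le\frac1{32}$,
\[\E_tr_t^k\le\frac{\kappa_s}\eta+4\eta\,\E_t(r_t^k)^2+\frac{2\eta}T,\qquad
\tilde r_t^k\le\frac{\kappa_s}\eta+4\eta\,\E_t(x_{0,t}^k)^2+\frac{2\eta}T .\]
\end{enumerate}
\end{lemma}
In particular $y_{s,t}\ge-\frac14$, so the balances stay positive and the algorithm is well defined.

\begin{proof}[\textbf{Proof}]
At the minimizer, the derivative of (\ref{eq:program}) in any feasible direction is non-negative. We use four directions.

\emph{Move $\bu_s$ towards $\bu_{s-1}$.} With $\bp_{t+1}:=-\bmu$, this gives $\bp_{s+1}^\top\bb_s\ge\bp_s^\top\bb_s$. Thus $\psi^*(\bp_{s+1})\ge\bp_{s+1}^\top\bb_s-\psi(\bb_s)\ge\kappa_s$, and so
\begin{equation}\label{eq:monotone}
\kappa_1\le\kappa_2\le\dots\le\kappa_t\le\psi^*(-\bmu).
\end{equation}
For any $\bb$, put $\varrho=\sqrt K\operatorname{dist}(\bb,\mathbb B)$. Then $\|\bb\|_1\le\frac1{16}+\varrho$ and $\psi(\bb)\ge16\varrho^2$. It follows that $\psi^*(-\bmu)\le\sup_\varrho(\frac1{16}+\varrho-16\varrho^2)=\frac5{64}$.

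Let $\Pi$ be the projection onto $\mathbb B$. The gradient of the squared distance is $2(\bb-\Pi\bb)$, and $(\bb-\Pi\bb)^\top\Pi\bb\ge0$ because $0\in\mathbb B$. The other two terms of $\psi$ are quadratic forms, so $m_s\ge2\psi(\bb_s)$. This gives $\psi(\bb_s)\le\kappa_s\le m_s\le2\kappa_s\le\frac5{32}$. For $\bb=\bb_s$ we get $16\varrho^2\le\frac5{64}$, so $\varrho\le\frac18$. This proves part 1.

\emph{Move all $\bu_i$ towards $\bu_0$.} This shrinks all steps by the same factor. The derivative is $\bmu^\top(\bu_0-\bw)-\sum_iY_im_i$, which proves part 2.

\emph{Move $\bu_i$ towards $\be_k$ for $i\ge s$, and towards $\bu_0$ for $i<s$.} This is feasible for $k\in\cE_{s,t}$. All steps shrink, and step $s$ gains a multiple of $\be_k-\bu_0$. We obtain
\begin{equation}\label{eq:dir3}
\tilde r_t^k\le\bp_s^\top(\be_k-\bu_0).
\end{equation}

\emph{Move $\bu_i$ towards $\be_k$ for $i\ge s$ only.} This gives
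\[\E_tr_t^k\le\bp_s^\top(\be_k-\bu_s)-\sum_{i>s}Y_im_i .\]
For $i>s$, Fenchel's inequality and (\ref{eq:monotone}) yield $\bp_s^\top\bb_i\le\kappa_s+\psi(\bb_i)\le m_i$. Multiplying by $Y_i$ and summing gives $\bp_s^\top(\bw-\bu_s)\le\sum_{i>s}Y_im_i$. Therefore
\begin{equation}\label{eq:dir4}
\E_tr_t^k\le\bp_s^\top(\be_k-\bw).
\end{equation}

Finally, let $\bv$ be $\be_k-\bu_0$ or $\be_k-\bw$. Then $\eta\bv\in\mathbb B$ and $\|\bv\|_2^2\le2$, so
\[\eta\,\bp_s^\top\bv\le\kappa_s+\psi(\eta\bv)\le\kappa_s+4\eta^2\,\bv^\top M\bv+2\eta^2/T .\]
Together with (\ref{eq:dir3}) and (\ref{eq:dir4}), this proves part 3.
\end{proof}

The next lemma shows that the terms $\kappa_s$ have a small sum. If they did not, the balance of account $s$ would grow faster than bounded losses allow.

\begin{lemma}\label{lem:kappa}
For every $s$ we have $\sum_{t=s}^T\kappa_{s,t}\preccurlyeq\ln T$.
\end{lemma}
\begin{proof}[\textbf{Proof}]
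By part 2 of Lemma \ref{lem:round}, the update (\ref{eq:balance}) raises the sum of all balances by
\[\sum_iY_im_i-(\bw-\bu_0)^\top(\bl_t-\bmu)\le(\bu_0-\bw)^\top\bl_t\le1 .\]
The opening balances add up to $1$, so $Y_{s,T+1}\le T+1$.

Consider the test $f=2y^2-y$ of type (T4). By part 1 of Lemma \ref{lem:round},
\[\E_tf=2m_s^2+2\bb_s^\top(M-\bmu\bmu^\top)\bb_s-m_s\le\tfrac12m_s+\tfrac12\psi(\bb_s)-m_s\le-\tfrac14\kappa_s .\]
Moreover $(1+f)(1+y)=1+y^2(1+2y)\ge1$. The final capital of the test is at most $8T$, so
\[8T\ge\frac{Y_{s,s}}{Y_{s,T+1}}\exp\Big(\frac14\sum_{t=s}^T\kappa_{s,t}\Big)\ge\frac1{T(T+1)}\exp\Big(\frac14\sum_{t=s}^T\kappa_{s,t}\Big).\qedhere\]
\end{proof}

\subsection{Nominal Regret Analysis}
Fix an interval $I=[s,e]$. The quantity that connects the algorithm to the data is
\[U_I^k:=\max_{0\le i<s}\ \sum_{t\in I}\chi_{s,t}^k(x_{i,t}^k)^2 .\]
It is the variance of the old links, counted only in the rounds in which $k$ is eligible.

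Let $C_k$ be the maximum of $1$ and the capitals, after round $e$, of the tests (T1) and (T2) for expert $k$. Put $a_k:=\ln(TC_k)$. The bound on the weighted capital gives $C_k\le8KT^2$ and $\sum_k\pi(k)C_k\le1+8T^2$. With Jensen's inequality we find
\begin{equation}\label{eq:ak}
\ln T\le a_k\le5\Lambda,\qquad\E_{\pi(k|\cK)}a_k\le\ln\frac{9T^3}{\pi(\cK)}\preccurlyeq A^\cK .
\end{equation}
In particular $3\sqrt{a_k}\le\lambda$. The tests (T3) have capital at most $8(KT)^2\le e^{5\Lambda}$.

\begin{lemma}\label{lem:nominal}
For every expert $k$ and every $0\le\lambda'\le\lambda$,
\begin{align}
\sum_{t\in I}\E_tr_t^k&\preccurlyeq\sqrt{a_kV_I^k}+a_k,\label{eq:driftV}\\
\tilde R_I^k+\lambda'X_I^k&\preccurlyeq(\sqrt{a_k}+\lambda')\sqrt{U_I^k}+a_k.\label{eq:driftU}
\end{align}
\end{lemma}
\begin{proof}[\textbf{Proof}]
We partition $I$ from right to left. Let $t$ be the last round that has not been assigned yet. If $k\in\cE_{s,t}$, put $t$ in a set $F$. Otherwise $k$ is defeated on some $H'=[\sigma,t-1]$ with $\sigma\ge s$, and we put the whole interval $H=[\sigma,t]$ in a family $\mathcal H$. Since $\tilde r_t^k\le1\le\lambda$ and $X_H^k\le X_{H'}^k+1$, we have
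\begin{equation}\label{eq:hole}
\sum_{v\in H}\E_vr_v^k\le\tilde R_H^k\le-\lambda X_H^k\le0\qquad\text{for all }H\in\mathcal H .
\end{equation}

On $F$ we use part 3 of Lemma \ref{lem:round}. Its right sides are non-negative, so we may extend their sums to all $t\in I$ with $\chi_{s,t}^k=1$. Lemma \ref{lem:kappa} and part 2 of Lemma \ref{lem:noise}, applied to (T2), then give
\[\sum_{t\in F}\E_tr_t^k\preccurlyeq\frac{a_k}\eta+\eta(V_I^k+a_k),\qquad\sum_{t\in F}\tilde r_t^k\preccurlyeq\frac{a_k}\eta+\eta(U_I^k+a_k)\]
for all $0<\eta\le\frac1{32}$. After optimizing $\eta$, the right sides become $\sqrt{a_kV_I^k}+a_k$ and $\sqrt{a_kU_I^k}+a_k$. The first of these bounds and (\ref{eq:hole}) prove (\ref{eq:driftV}).

A link older than $I$ is also older than every $H\in\mathcal H$. Hence $X_I^k\le\sqrt{U_I^k}+\sum_{H\in\mathcal H}X_H^k$. By (\ref{eq:hole}),
\[\tilde R_I^k+\lambda'X_I^k\le\sum_{t\in F}\tilde r_t^k+\lambda'\sqrt{U_I^k}-(\lambda-\lambda')\sum_{H\in\mathcal H}X_H^k,\]
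which proves (\ref{eq:driftU}).
\end{proof}

\subsection{Regular Regret Analysis}
We now return to the actual regret.

\begin{lemma}\label{lem:regret}
For every expert $k$ we have $R_I^k\preccurlyeq\sqrt{a_k\min\{V_I^k,U_I^k\}}+a_k$.
\end{lemma}
\begin{proof}[\textbf{Proof}]
The bound with $V_I^k$ follows from (\ref{eq:driftV}) and part 1 of Lemma \ref{lem:noise}, applied to the tests $\eta r_t^k$.

For the other bound, note that $r_t^k=x_{s-1,t}^k+\sum_{i=s}^tY_{i,t}\bb_{i,t}^\top\bl_t$. When we add the changes of the balances of the accounts $i\ge s$, the terms $\bb_{i,t}^\top\bl_t$ cancel:
\begin{align*}
r_t^k+\sum_{i=s}^t(Y_{i,t+1}-Y_{i,t})&=x_{s-1,t}^k+\bmu_t^\top(\bw_t-\bu_{s-1,t})+\sum_{i=s}^tY_{i,t}m_{i,t}\\
&\le x_{s-1,t}^k-\E_tx_{s-1,t}^k+\tilde r_t^k .
\end{align*}
These accounts are opened during $I$ with at most $1$ in total, and their balances stay positive. So their changes over $I$ add up to at least $-1$. We sum over $t\in I$ and apply Lemma \ref{lem:noise} to the tests $\eta x_{s-1,t}^k$. This gives
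\[R_I^k\le1+\tilde R_I^k+3\sqrt{a_k}\,X_I^k+4a_k .\]
Now use (\ref{eq:driftU}) with $\lambda'=3\sqrt{a_k}$.
\end{proof}

It remains to remove the algorithm from $U_I^k$. For this we show that an eligible expert cannot be far behind any other expert.

\begin{lemma}\label{lem:contender}
Let $j\in\cE_{s,t}$ and $H=[s,t-1]$. Then for every expert $k$,
\[D_H^{jk}\preccurlyeq\sqrt{\Lambda\,(Q_H^{jk}+U_H^k+\Lambda)} .\]
\end{lemma}
\begin{proof}[\textbf{Proof}]
We may assume that $t>s$. Expert $j$ is not defeated on $H$, and the triangle inequality gives $X_H^j\le X_H^k+\sqrt{Q_H^{jk}}$. Hence
\[\sum_{v\in H}(\mu_v^j-\mu_v^k)=\tilde R_H^k-\tilde R_H^j\le\tilde R_H^k+\lambda X_H^k+\lambda\sqrt{Q_H^{jk}}+2\lambda .\]
By (\ref{eq:driftU}) and (\ref{eq:ak}) for the interval $H$, we have $\tilde R_H^k+\lambda X_H^k\preccurlyeq\sqrt{\Lambda U_H^k}+\Lambda$. By Lemma \ref{lem:noise} for the tests (T3), $D_H^{jk}$ exceeds the left side by at most $3\sqrt{5\Lambda Q_H^{jk}}+20\Lambda$.
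\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $c_0\ge1$ be a constant for which Lemma \ref{lem:contender} holds. We prove by induction on $t$ that $U_{[s,t]}^k\le W_{[s,t]}$ for all $k$. Both sides vanish on the empty interval.

Suppose that the claim holds for $[s,t-1]$. Since $\theta\ge c_0\sqrt\Lambda$, Lemma \ref{lem:contender} gives $\cE_{s,t}\subseteq\cC_{s,t}$. If $\chi_{s,t}^k=1$, then $k$ is a contender, and by (\ref{eq:support}) every $\bu_{i,t}$ with $i<s$ is a mixture of contenders. So in all cases
\[\chi_{s,t}^k(x_{i,t}^k)^2\le\max_{j,j'\in\cC_{s,t}}(l_t^j-l_t^{j'})^2,\]
which completes the induction.

Lemma \ref{lem:regret} now yields $R_I^k\preccurlyeq\sqrt{a_k\min\{V_I^k,W_I\}}+a_k$. We average over $\pi(\cdot|\cK)$ and apply the Cauchy-Schwarz inequality and (\ref{eq:ak}).
\end{proof}

\subsection{Consequences of the Bound}
In the first two corollaries $\pi$ is uniform and $\theta=c_0\sqrt\Lambda$. Call round $s+n$ of $I=[s,e]$ \emph{decided} if some expert leads all others on the first $n$ rounds of $I$ by more than $\theta\sqrt{2n+\theta^2}$.

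\begin{corollary}\label{cor:gap}
If $I$ has $N$ undecided rounds, then Squint-HF has $\max_kR_I^k\preccurlyeq\sqrt{N\Lambda}+\Lambda$. In particular, let $0<\Delta\le1$ and suppose that for $n_0\le n<|I|$ one expert leads all others by at least $\Delta n$ on the first $n$ rounds of $I$. Then
\[\max_kR_I^k\preccurlyeq\sqrt{n_0\Lambda}+\Lambda/\Delta .\]
\end{corollary}
\begin{proof}[\textbf{Proof}]
Since $Q_H^{jk}$ and $W_H$ are at most $|H|$, a decided round has a single contender. Hence $W_I\le N$. Under the second assumption, round $s+n$ is decided once $n\ge n_0$ and $n>3\theta^2/\Delta^2$.
\end{proof}

The undecided rounds may lie anywhere in $I$, and the leader may change. The second statement carries the bound of \cite{MG} over to every interval, with $\ln(KT)$ as the logarithmic factor.

Next we consider the Bernstein rates of \cite{KGE}, which assume that one expert has the smallest conditional mean in every round. That assumption typically fails for periodic or autocorrelated losses. We replace it by a condition on cumulative losses, in which $\tau$ plays the role of a mixing time.

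\begin{corollary}\label{cor:bernstein}
Let the losses be random. Fix $I$, an expert $k$ and numbers $\Delta_j\ge0$, $B>0$, $\beta\in[0,1]$ and $\tau\ge1$, and put $v_j=B\Delta_j^\beta$. Suppose that for all $j$ and all $t\in I$, the conditional mean of $(l_t^j-l_t^k)^2$ given the past is at most $v_j$. Suppose also that with probability at least $1-\delta$,
\[D_H^{jk}\ge|H|\Delta_j-\sqrt{\tau\Lambda|H|v_j}-\tau\Lambda\]
for all $j$ and all initial segments $H$ of $I$. Then with probability at least $1-\delta-1/T$, Squint-HF satisfies
\[R_I^k\preccurlyeq\rho_0:=\big(\tau B\Lambda\ln(2|I|)\big)^{\frac1{2-\beta}}|I|^{\frac{1-\beta}{2-\beta}}+\tau\Lambda .\]
\end{corollary}
\begin{proof}[\textbf{Proof}]
Let $\xi_t\in[0,1]$ be adapted, with conditional means $\bar\xi_t$. Then $\exp\sum_t(\xi_t-2\bar\xi_t)$ is a supermartingale. By Ville's inequality, $\sum_H\xi_t\le2\sum_H\bar\xi_t+2\Lambda$ holds for all initial segments $H$ of $I$, except with probability $(KT)^{-2}$.

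Write $I=[s,e]$. We apply this fact to the at most $K+T$ sequences $(l_t^j-l_t^k)^2$ and $\chi_{s,t}^k(x_{i,t}^k)^2$ with $i<s$. For the latter we use (\ref{eq:support}) and Jensen's inequality. With probability at least $1-1/T$ we obtain
\[Q_H^{jk}\preccurlyeq|H|v_j+\Lambda,\qquad U_I^k\preccurlyeq\Lambda+\sum_{n=1}^{|I|-1}\ \max_{j\in\cE_{s,s+n}}v_j ,\]
where an empty maximum is $0$.

Put $\rho=\rho_0+\sqrt{\Lambda U_I^k}$. For $j\in\cE_{s,s+n}$, Lemma \ref{lem:contender} and the assumption give $n\Delta_j\preccurlyeq(\tau\Lambda nB\Delta_j^\beta)^{1/2}+\rho$. Solving for $n\Delta_j$ yields
\[n\Delta_j\preccurlyeq(\tau\Lambda Bn^{1-\beta})^{1/(2-\beta)}+\rho\preccurlyeq\rho .\]
Since $\sum_{n<|I|}n^{-\beta}\preccurlyeq|I|^{1-\beta}\ln(2|I|)$, it follows that
\[\Lambda U_I^k\preccurlyeq\Lambda^2+\Lambda B\rho^\beta|I|^{1-\beta}\ln(2|I|)\preccurlyeq\rho_0^{2-\beta}\rho^\beta .\]
Thus $\rho^2\preccurlyeq\rho_0^{2-\beta}\rho^\beta$, so $\rho\preccurlyeq\rho_0$. Lemma \ref{lem:regret} gives $R_I^k\preccurlyeq\rho$.
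\end{proof}

The algorithm knows none of these parameters, and they may differ from one interval to the next. Finally, Theorem \ref{thm:lower} shows that the margin cannot be lowered.

\begin{corollary}\label{cor:sharp}
Let $K=2$ and define $W_I$ with a margin $\theta=o(\sqrt{\ln T})$. Then no algorithm satisfies $R_I^k\preccurlyeq\sqrt{W_I\ln T}+\ln T$ for all $T$, all losses, all $I$ and both experts.
\end{corollary}
\begin{proof}[\textbf{Proof}]
For large $T$, such an algorithm has regret at most $T^{3/4}$. Apply Theorem \ref{thm:lower} with $h=\max\{700,\lceil7\theta\rceil\}$ and the largest permitted $d$, which tends to infinity. For $t\ge h^2$ we have $h\sqrt t/4>\theta\sqrt{2t+\theta^2}$. Hence expert $2$ is the only contender after the first $h^2$ rounds of $I$, and $W_I\le h^2\le\ln T$. The assumed bound gives $R_I^2\preccurlyeq\ln T$. But $R_I^2\ge2^dh^2-1\ge\frac{2^d}{20(d+1)}\ln T-1$, which is a contradiction.
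\end{proof}

\subsection{Computation}
The fixed point in Lemma \ref{lem:defensive} can be avoided by randomizing, as is done for expected variational inequalities \cite{EVI}. Let $\Phi$ be the current weighted capital. For our tests $\|F(z)\|_2\preccurlyeq\Phi$, and the diameter of $\cZ$ is at most $2K$. Run $O(K^2T^2)$ steps of projected gradient ascent along $F$, and let $z_t$ be a uniformly random iterate.

By the regret bound of online gradient ascent \cite{Zin}, the mean of $\langle F(z_t),z'-z_t\rangle$ is at most $\Phi/T$ for every $z'\in\cZ$. If $\bl_t$ is chosen without seeing the current draw, the weighted capital therefore grows in expectation by a factor of at most $1+1/T$ per round. With probability at least $1-1/T$ it never exceeds $24T$. On this event the proof of Theorem \ref{thm:main} goes through with larger absolute constants, including the one in $\lambda$. A round then requires polynomially many convex programs of polynomial size, which is still far more work than a round of Squint-CE.

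\section{Conclusion}\label{sec:6}
We asked whether a learner in a changing environment can treat every interval as if it had been restarted there. The bound of Squint-CE does not ensure this, because its variance depends on the learner's past. The bound of a restarted Squint is out of reach by a polynomial factor, because Squint commits to leads that are not significant on the scale of $T$ rounds.

Once leads are required to be significant, the past no longer matters. Squint-HF attains
\[R_I^\cK\preccurlyeq\sqrt{\min\{V_I^\cK,W_I\}\big(\ln T-\ln\pi(\cK)\big)}+\ln T-\ln\pi(\cK)\]
on every interval, where $W_I$ is computed from the losses in $I$ alone. For two experts, a margin of order $\sqrt{\ln T}$ is both necessary and sufficient for this bound.

We leave two questions open. The first is whether the bound can be attained at a computational cost close to that of Squint. The second is whether the maximum over the contenders in $W_I$ can be moved outside the sum over the rounds, at the price of further logarithmic factors.

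\end{document}
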